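# Ideal Refinements for Clause-Form Sentences

Claude

*Autonomous unpublished manuscript*

## Abstract

Laird proved that the clause-form sentences of a finite first-order language have a downward refinement that is locally finite and complete. His refinement is not *proper*: it often returns a sentence equivalent to the one being refined. A refinement with all three properties is called *ideal*. Ideal refinements do not exist in general for single clauses, and this obstruction has been held to extend to sets of clauses.

For every finite language without equality and with at least one constant, we construct a computable refinement with two rules. It is locally finite and complete for logical implication, and it is ideal for a decidable ordering that lies between subsumption and implication. When the language is function-free (constants are allowed), this ordering is implication itself. Thus function-free clause-form sentences have an ideal downward refinement under logical implication. In that case our refinement gives each sentence at most one more successor than any ideal refinement must give it. It can also be pruned to a tree that contains every sentence exactly once, up to equivalence.

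We then show that these restrictions are needed. No downward refinement is ideal for implication once function symbols can occur in clauses. Nor is there one for function-free Horn sentences, if some predicate has two or more places.

## Contents

1. Background
2. Describing Classes of Graphs by Refinement
3. Refinements on Ordered Sets
4. Applications to Logic

---

An inference procedure that finds its hypothesis too strong must look for a weaker one. A refinement tells it where to look. We would like the list of candidates to be finite, we would like no possible target to be lost, and we would like every candidate to be strictly weaker than the hypothesis just refuted.

The main theorem of [Laird-86] meets the first two requirements for sentences in clause form. In this report we determine exactly when the third can be added. Where it cannot, we give a refinement that keeps the first two and is proper in a weaker, decidable sense.

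## 1 Background

Throughout, $\mathcal L$ is a first-order language without equality. It has finitely many non-logical symbols, among them at least one constant and one predicate. A *function symbol* has at least one argument. If all predicates have arity zero, no term can occur in a clause, and we discard the function symbols. We call $\mathcal L$ *function-free* if it has no function symbols, and *monadic* if every predicate has at most one place.

A *clause* is a finite set of literals, read as their universally quantified disjunction. The empty clause is $\square$. A *sentence* is a finite set of clauses, read as their conjunction. A clause $\kappa$ *subsumes* a clause $\lambda$ if $\kappa\theta\subseteq\lambda$ for some substitution $\theta$. A sentence $\varphi$ subsumes $\psi$ if each clause of $\psi$ is subsumed by a clause of $\varphi$. We write $\varphi\models\psi$ for logical implication.

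Shapiro introduced refinements for clauses [Shapiro-81], and Laird extended them to sentences. Laird's refinement deletes a clause, adds a resolvent, or adds a specialization of a clause already present. It is locally finite, and Theorem 4.14 of [Laird-86] shows that it leads from any sentence to each of its consequences, up to equivalence. The second and third rules never change the meaning of a sentence. The version in [Nienhuys-97, Chapter 17] is likewise improper.

Van der Laag and Nienhuys-Cheng showed that such behavior cannot be avoided for single clauses. Under subsumption or implication there is in general no ideal refinement, even without function symbols ([Laag-94], [Laag-98]). Later work has responded by bounding the search space [Midelfart-99] or by weakening the requirements ([Badea-99], [Badea-01]). The closest positive result is that of [Fanizzi-03]. That paper obtains ideal refinements for theories by changing the ordering to one based on *object identity*, in which distinct terms of a clause must denote distinct objects. Its stated motivation is that the negative results for clauses carry over to theories.

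For downward refinement under implication, they do not always carry over. We prove the following classification.

| Sentences | Direction | An ideal refinement for $\models$ exists |
|---|---|---|
| All sentences of $\mathcal L$ | downward | iff $\mathcal L$ is function-free |
| Horn sentences, $\mathcal L$ function-free | downward | iff $\mathcal L$ is monadic |
| All sentences of $\mathcal L$ | upward | iff $\mathcal L$ is function-free and monadic |

The positive half of the first line is part of our main result, Theorem 4.11, which strengthens Laird's theorem for every $\mathcal L$. Our results concern the existence of refinements and the number of successors of a sentence. We do not claim that the refinements can be computed quickly.

Several ingredients come from earlier work.

- For classes of conjunctive queries, ten Cate, Funk, Jung and Lutz showed that an ideal refinement exists exactly when every query has a *finite frontier*. This is a finite set of strict refinements of which at least one lies above any given strict refinement [tenCate-23, full version]. Their argument takes small steps until the target is within reach of one jump. Theorem 3.5 follows this plan, but needs only one jump from each expression.
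- Without function symbols, Lemma 4.5 is essentially the finiteness of obstructions to full homomorphisms ([Feder-08], [Ball-10]).
- Restricting the instances available to a proof is the idea behind T-implication [Idestam-95] and local inference [McAllester-93]. T-implication is not transitive, so we use a different restriction.
- The pruning in Section 3.3 is an instance of reverse search [Avis-96].
- Graphs of large girth and chromatic number are a familiar obstacle to finite Horn axiomatizations; see [Caicedo-95].

## 2 Describing Classes of Graphs by Refinement

We begin with an informal example. Suppose that a hypothesis is a finite list of graphs, none an induced subgraph of another. It denotes the class of graphs that contain no member of the list as an induced subgraph. Fix an enumeration of all finite graphs in order of their number of vertices.

There are two simple ways to weaken a hypothesis.

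1. *Release* a graph $F$ on the list. That is, replace $F$ by its one-vertex extensions, and remove any entry that contains another. The class gains exactly one graph, namely $F$.
2. *Drop* the graph on the list that comes last in the enumeration.

Both operations strictly enlarge the class.

Let us start from the list containing only the single edge, and try to reach the triangle-free graphs. Releases alone cannot get there, since infinitely many graphs must be admitted. Releasing the edge gives a list of three graphs: the triangle, the path on three vertices, and an edge with an isolated vertex. If the triangle is the earliest of these, two drops finish the job. Otherwise we release the other two. Their replacements have four vertices, so they come after the triangle and can all be dropped.

In general, releases push the unwanted entries past the wanted ones, and drops then remove them. The next section proves this for a class of ordered sets. To apply it to logic we must then find clauses that can play the part of the graphs. Two things stand in the way: without equality a clause cannot say that two elements are distinct, and with function symbols finitely many variables generate infinitely many terms.

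## 3 Refinements on Ordered Sets

### 3.1 Ideal Refinements

**Definition 3.1** *Let $\succeq$ be a quasi-ordering of a set of expressions. Two expressions are* equivalent *if each is $\succeq$ the other. A* downward refinement *$\rho$ assigns to each $e$ a set $\rho(e)$ of expressions $e'$ with $e\succeq e'$. A* chain *is a sequence $e_0,\dots,e_n$, with $n\ge0$, such that $e_{i+1}\in\rho(e_i)$ for each $i<n$. The refinement is*

- locally finite *if every $\rho(e)$ is finite;*
- complete *if, whenever $e\succeq e'$, some chain leads from $e$ to an expression equivalent to $e'$;*
- proper *if no member of $\rho(e)$ is equivalent to $e$;*
- ideal *if it has all three properties.*

*Upward refinements are defined dually. A locally finite refinement is* computable *if an algorithm produces the set $\rho(e)$ from $e$.*

### 3.2 Regions

**Definition 3.2** *A* stepped order *is a recursive set $P$ of positive integers with a decidable partial ordering $\sqsubseteq$ such that:*

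1. *if $p\sqsubset q$, then $p<q$;*
2. *from $p$ one can compute a finite set $N(p)$ of elements strictly above $p$, such that every $q\sqsupset p$ satisfies $q\sqsupseteq r$ for some $r\in N(p)$.*

"Above," "below" and "minimal" refer to $\sqsubseteq$. "Earlier" and "later" refer to the numerical order.

For finite $X\subseteq P$, let ${\uparrow}X=\{q\mid q\sqsupseteq p\text{ for some }p\in X\}$. Sets of this form are called *regions*. The minimal elements of a region $U$ form its *basis* $B(U)$. This is a finite antichain, and $U={\uparrow}B(U)$. We write $\mathrm{last}(U)$ for the latest element of $B(U)$, with $\mathrm{last}(\emptyset)=0$. Regions are represented by their bases and ordered by $\supseteq$, which is decidable.

**Definition 3.3** *For a non-empty region $U$, the set $\sigma(U)$ consists of the regions obtained by one of the following operations:*

- (release) *for some $p\in B(U)$, form $U\setminus\{p\}$;*
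- (drop) *form ${\uparrow}\big(B(U)\setminus\{\mathrm{last}(U)\}\big)$.*

*We put $\sigma(\emptyset)=\emptyset$.*

A release does produce a region, because
$$U\setminus\{p\}={\uparrow}\big((B(U)\setminus\{p\})\cup N(p)\big).$$
Indeed, an element of $U$ other than $p$ lies either above another basis element or strictly above $p$. Conversely, the right side is contained in $U$ and omits $p$.

**Lemma 3.4** *Let $V\subseteq U$ be regions, and put*
$$V^+=V\cup\{p\in U\mid p>\mathrm{last}(V)\}.$$
*Then $V^+$ is a region, and it is reached from $U$ by finitely many releases. Its basis consists of $B(V)$ together with finitely many elements later than $\mathrm{last}(V)$.*

*Proof:* The set $Z=U\setminus V^+$ consists of the elements of $U\setminus V$ no later than $\mathrm{last}(V)$, so it is finite. Remove its elements from $U$ in increasing numerical order.

We claim that each $p\in Z$ is minimal when its turn comes. Suppose $q\in U$ and $q\sqsubset p$. Then $q\notin V$, since $p\notin V$, and $q<p$. So $q$ belongs to $Z$ and has already been removed. Thus every removal is a release.

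The regions $V$ and $V^+$ have the same elements up to $\mathrm{last}(V)$. Whether an element is minimal depends only on earlier elements. Hence their bases also agree up to $\mathrm{last}(V)$. ∎

**Theorem 3.5** *On the regions of a stepped order, $\sigma$ is a computable ideal downward refinement, and $|\sigma(U)|\le|B(U)|+1$.*

*Proof:* Computability and the bound follow from Definition 3.3 and the formula after it. Each operation removes a basis element from the region, so $\sigma$ is proper.

For completeness, let $V\subseteq U$. By Lemma 3.4, releases lead from $U$ to $V^+$. A drop deletes the latest basis element and leaves the rest of the basis unchanged. So $|B(V^+)|-|B(V)|$ drops lead from $V^+$ to $V$. ∎

### 3.3 Eliminating Repetition

A complete refinement usually reaches the same region along many chains. Once the starting point is fixed, we can keep just one of them.

**Theorem 3.6** *For every region $U$ there is a computable refinement $\tau$ on the subregions of $U$, with $\tau(V)\subseteq\sigma(V)$ for all $V$, such that exactly one $\tau$-chain leads from $U$ to each subregion of $U$.*

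*Proof:* We assign a *parent* to each region $V\subsetneq U$. Let $V^+$ be as in Lemma 3.4, and define the *weight* of $V$ to be
$$|U\setminus V^+|+|B(V^+)|-|B(V)|.$$
This is a non-negative integer, and it is zero only when $V=U$.

CASE $V^+\ne V$. Let $q$ be the earliest element of $B(V^+)\setminus B(V)$. The parent is $V_1={\uparrow}(B(V)\cup\{q\})$. Its basis is $B(V)\cup\{q\}$ and $\mathrm{last}(V_1)=q$, so a drop takes $V_1$ to $V$.

The regions $V_1$ and $V^+$ have the same basis elements up to $q$, and hence the same elements up to $q$. Also $V^+$ contains every element of $U$ later than $q$. Therefore $V_1^+=V^+$, and the weight of $V_1$ is one less than that of $V$.

CASE $V^+=V$. Now $U\setminus V$ is finite and non-empty. Let $z$ be its latest element. The parent is $V_1=V\cup\{z\}$. Anything strictly above $z$ is a later element of $U$ and so lies in $V$. Thus $V_1$ is a region. Since $z\notin V$, the element $z$ is minimal in $V_1$, and releasing it gives $V$.

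Every element of $U\setminus V_1$ is earlier than $z$, and $z\le\mathrm{last}(V_1)$. Therefore $V_1^+=V_1$, and again the weight falls by one.

In both cases the parent is computable. Let $\tau(V_1)$ consist of the members of $\sigma(V_1)$ whose parent is $V_1$. Following parents from $V$ leads to $U$, because the weight decreases. Read backward, this sequence is the only $\tau$-chain from $U$ to $V$. ∎

## 4 Applications to Logic

We now build a stepped order whose regions represent sentences. Two abbreviations will be useful. When $\mathcal L$ has a function symbol, we fix one, $f$, and a predicate $p$ of positive arity, and write
$$g(t)=f(t,\dots,t),\qquad A(t)=p(t,\dots,t).$$
When $\mathcal L$ has a predicate with two or more places, we fix one, $q$, and write $E(x,y)=q(x,y,\dots,y)$.

### 4.1 Full Clauses

The *leaves* of a term are its occurrences of variables and constants. The *depth* of a leaf is the number of function symbols above it.

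**Definition 4.1** *Let $\kappa$ be a clause, and let $a$ be a variable of $\kappa$ or a constant of $\mathcal L$. Let $d_\kappa(a)$ be the greatest depth at which $a$ occurs in an argument of a literal of $\kappa$, or $0$ if it does not occur. The* depth *$\delta(\kappa)$ is the largest of these numbers.*

*The* window *$W(\kappa)$ is the set of terms, built from the variables of $\kappa$ and the symbols of $\mathcal L$, in which each leaf $a$ has depth at most $d_\kappa(a)$. The set $\mathrm{At}(\kappa)$ consists of the atoms whose arguments all lie in $W(\kappa)$.*

Both sets are finite, and every atom of $\kappa$ belongs to $\mathrm{At}(\kappa)$. In a function-free language, the window consists of the variables of $\kappa$ and all the constants.

**Definition 4.2** *A clause $\kappa$ is* full *if it contains exactly one of $\alpha$ and $\neg\alpha$ for each $\alpha\in\mathrm{At}(\kappa)$. A* completion *of a non-tautological clause $\kappa$ is obtained by adding either $\alpha$ or $\neg\alpha$ for each $\alpha\in\mathrm{At}(\kappa)$ that does not occur in $\kappa$. A tautology has no completions.*

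Adding such literals does not change $d_\kappa$, so completions are full. Every clause is logically equivalent to the conjunction of its completions.

**Lemma 4.3** *Suppose $\kappa\theta\subseteq\lambda$.*

1. *$W(\kappa)\theta\subseteq W(\lambda)$, $\mathrm{At}(\kappa)\theta\subseteq\mathrm{At}(\lambda)$, and $\delta(\kappa)\le\delta(\lambda)$.*
2. *If $\lambda$ is full, then some completion of $\kappa$ subsumes $\lambda$.*

*Proof:* (1) Let $t\in W(\kappa)$. A leaf $b$ of $t\theta$ has depth $i+j$, where some leaf $a$ of $t$ has depth $i\le d_\kappa(a)$ and $b$ has depth $j$ in $a\theta$. If $a$ occurs in $\kappa$, then $b$ occurs in $\kappa\theta$ at depth $d_\kappa(a)+j$. Otherwise $a=b$ is a constant and $i=j=0$. In both cases $i+j\le d_\lambda(b)$, which proves the two inclusions. The inequality holds because substitution never lowers the depth of a clause.

(2) Give each $\alpha\in\mathrm{At}(\kappa)$ the sign that $\alpha\theta$ has in $\lambda$. This is possible by (1), and it agrees with the signs already in $\kappa$. The result is a completion that $\theta$ maps into $\lambda$. ∎

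The next notion makes up for the lack of equality. A *witness* for two distinct variables $x,y$ of a full clause $\kappa$ is a pair of literals of $\kappa$, of which one is some $l$ and the other is the complement of $l\{y\mapsto x\}$, or the same with $x$ and $y$ exchanged. Both variables occur in a witness, since $\kappa$ is not a tautology. Any substitution that identifies $x$ and $y$ turns the witness into a complementary pair. Call $\kappa$ *tight* if every two of its variables have a witness.

**Lemma 4.4** *Every full clause is subsumption-equivalent to a tight full clause. A tight full clause that subsumes a full clause $\lambda$ has depth at most $\delta(\lambda)$ and at most $|W(\lambda)|$ variables.*

*Proof:* Suppose that $x$ and $y$ have no witness in the full clause $\kappa$, and that $d_\kappa(x)\ge d_\kappa(y)$. The substitution $\{y\mapsto x\}$ maps $\mathrm{At}(\kappa)$ into itself. By fullness and the absence of a witness, it maps $\kappa$ into itself.

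Its image $\kappa'$ is the set of literals of $\kappa$ that do not contain $y$. The clauses $\kappa$ and $\kappa'$ subsume each other. Moreover $\kappa'$ is full, since the atoms of $\mathrm{At}(\kappa')$ lie in $\mathrm{At}(\kappa)$ and do not contain $y$. The first assertion follows by induction on the number of variables.

If $\kappa$ is tight and $\kappa\theta\subseteq\lambda$, then $\theta$ identifies no two variables of $\kappa$, because $\lambda$ is not a tautology. Now apply Lemma 4.3(1). ∎

**Lemma 4.5** *From a full clause $\kappa$ one can compute a number $s$ with the following property. If a full clause $\lambda$ does not subsume $\kappa$, then some clause $\mu$, with at most $s$ variables and depth at most $\delta(\kappa)+1$, subsumes $\lambda$ but not $\kappa$.*

*Proof:* Put $\delta=\delta(\kappa)$ and $m=|W(\kappa)|$. Let $\ell$ be the largest number of variables in an atom whose leaves have depth at most $\delta$. Take $s=(\ell+1)(m+1)^2$. By Lemma 4.4 we may assume that $\lambda$ is tight.

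CASE $\delta(\lambda)>\delta$. Choose $a$ with $d_\lambda(a)>\delta$. The atom $A(g^{\delta+1}(a))$ lies in $\mathrm{At}(\lambda)$, so it occurs in $\lambda$ with some sign. Let $\mu$ consist of that literal. It is too deep to subsume $\kappa$.

CASE $\delta(\lambda)\le\delta$, and $\lambda$ has at most $m$ variables. Take $\mu=\lambda$.

CASE $\delta(\lambda)\le\delta$, and $\lambda$ has more than $m$ variables. Choose $m+1$ of them, and let $\mu\subseteq\lambda$ consist of one witness for each pair. A witness has at most $\ell+1$ variables, so $\mu$ has at most $s$. If $\mu\theta\subseteq\kappa$, then $\theta$ sends the chosen variables into $W(\kappa)$ and so identifies two of them. Then $\kappa$ contains a complementary pair, which is impossible. ∎

Let $P_{\mathcal L}$ be the set of full clauses modulo subsumption-equivalence, with $\kappa\sqsubseteq\lambda$ iff $\kappa$ subsumes $\lambda$. We use the same letter for a clause and its class.

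**Proposition 4.6** *$P_{\mathcal L}$ can be effectively numbered so that it is a stepped order. It is finite iff $\mathcal L$ is function-free and monadic.*

*Proof:* Subsumption is decidable. Up to renaming, there are finitely many clauses with given bounds on depth and on the number of variables. So by Lemma 4.4 we can compute the finitely many classes below any full clause.

Run through the full clauses in some effective order. At each one, take the classes below it (including its own) that have no number yet. Give them the next numbers, in an order compatible with $\sqsubseteq$, and record a representative of each. The numbered classes always form a downward closed set, so condition 1 of Definition 3.2 holds.

For condition 2, let $\kappa$ be full. Consider the clauses $\mu$ within the bounds of Lemma 4.5 that do not subsume $\kappa$. Take one from each renaming class, with variables disjoint from those of $\kappa$. Let $N(\kappa)$ consist of all completions of the clauses $\kappa\cup\mu$. Each completion contains $\kappa$, and it does not subsume $\kappa$ because it contains $\mu$. So it is strictly above $\kappa$.

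If $\lambda\sqsupset\kappa$, then by Lemma 4.5 one of these clauses $\mu$ subsumes $\lambda$. As the variables are disjoint, $\kappa\cup\mu$ also subsumes $\lambda$. By Lemma 4.3(2), so does a member of $N(\kappa)$.

It remains to decide finiteness. If $\mathcal L$ is function-free and monadic, two variables with the same sign under every one-place predicate have no witness. Tight clauses then have boundedly many variables, and $P_{\mathcal L}$ is finite. If $\mathcal L$ has a function symbol, there are full clauses of every depth, and equivalent clauses have equal depth. If $\mathcal L$ has a predicate with two or more places, consider
$$\epsilon_n=\{\neg E(x_i,x_j)\mid 1\le i<j\le n\}\cup\{E(x_i,x_i)\mid 1\le i\le n\}.$$
This clause has completions, but identifying any two of its variables makes it a tautology. So it subsumes a full clause $\lambda$ only if $|W(\lambda)|\ge n$, and no finite set of classes can contain completions of every $\epsilon_n$. ∎

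### 4.2 Ordering the Sentences

**Definition 4.7** *For a sentence $\varphi$, let $U(\varphi)$ be the set of elements of $P_{\mathcal L}$ that are subsumed by some clause of $\varphi$. We write $\varphi\models_w\psi$, and say that $\varphi$* window-implies *$\psi$, if $U(\varphi)\supseteq U(\psi)$.*

By Lemma 4.3(2), $U(\varphi)$ is the region generated by the completions of the clauses of $\varphi$. Conversely, for a region $V$, let $\varphi_V$ consist of the recorded representatives of $B(V)$. Then $U(\varphi_V)=V$. We call $\varphi_{U(\varphi)}$ the *normal form* of $\varphi$, and write $b(\varphi)$ for its number of clauses.

The completions of a clause $\kappa$ correspond to the truth assignments on $\mathrm{At}(\kappa)$ that falsify $\kappa$. Thus $\varphi\models_w\psi$ says that each clause $\kappa$ of $\psi$ follows propositionally from those instances of clauses of $\varphi$ whose atoms lie in $\mathrm{At}(\kappa)$.

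**Proposition 4.8** *The relation $\models_w$ is a decidable quasi-ordering, with the following properties.*

1. *If $\varphi$ subsumes $\psi$, then $\varphi\models_w\psi$. If $\varphi\models_w\psi$, then $\varphi\models\psi$.*
2. *If $\mathcal L$ is function-free, then $\models_w$ and $\models$ coincide.*
3. *For any $\mathcal L$, if $\varphi\models\psi$, then $\varphi\models_w\psi'$ for some $\psi'$ logically equivalent to $\psi$.*

*Proof:* Inclusion of regions is decidable, reflexive and transitive.

(1) The first assertion follows from the transitivity of subsumption. For the second, $\psi$ is equivalent to the conjunction of the completions of its clauses, and each of these is subsumed by a clause of $\varphi$.

(2) Let $\varphi\models\psi$ and $\lambda\in U(\psi)$. Form the structure with domain $W(\lambda)$ in which each constant denotes itself and each literal of $\lambda$ is false. Since $\varphi\models\lambda$, some clause $\kappa$ of $\varphi$ is false there under some assignment $\theta$. The false literals over $W(\lambda)$ are exactly the members of $\lambda$. Hence $\kappa\theta\subseteq\lambda$, and $\lambda\in U(\varphi)$.

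(3) Let $\kappa$ be a clause of $\psi$, and treat its variables as new constants. By Herbrand's theorem, finitely many ground instances of clauses of $\varphi$ imply $\kappa$ propositionally. Let $\alpha_1,\dots,\alpha_k$ be the atoms of these instances. Replace $\kappa$ by the non-tautological clauses of the form $\kappa\cup\{\pm\alpha_1,\dots,\pm\alpha_k\}$. Their conjunction is equivalent to $\kappa$.

An assignment that falsifies one of the new clauses falsifies $\kappa$, and hence one of the instances. That instance is then a subset of the new clause. Doing this for every $\kappa$ gives a sentence $\psi'$ that is equivalent to $\psi$ and subsumed by $\varphi$. Now apply (1). ∎

**Example 4.9** Let $r$ be a zero-place predicate, and let $\varphi$ consist of the clauses $p(f(c))$ and $r\vee\neg p(x)$. Then $\varphi\models r$. But $\varphi\not\models_w r$, because $f(c)$ lies outside the window of $r$. On the other hand, $\varphi$ window-implies the equivalent sentence with clauses $r\vee p(f(c))$ and $r\vee\neg p(f(c))$. △

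### 4.3 An Ideal Refinement for Clause-Form Sentences

**Definition 4.10** *Let $\kappa_1,\dots,\kappa_b$ be the clauses of the normal form of $\varphi$, in numerical order. The set $\hat\sigma(\varphi)$ consists of the normal forms of the sentences obtained by one of the following operations:*

- $\hat\sigma(1)$: *replace one clause $\kappa_i$ by the clauses of $N(\kappa_i)$;*
- $\hat\sigma(2)$: *delete $\kappa_b$.*

*If $b=0$, then $\hat\sigma(\varphi)$ is empty.*

In other words, $\hat\sigma(\varphi)=\{\varphi_V\mid V\in\sigma(U(\varphi))\}$. We can now state the main result.

**Theorem 4.11** *Let $\mathcal L$ be a finite language without equality and with at least one constant.*

1. *$\hat\sigma$ is a computable, locally finite, complete downward refinement for logical implication.*
2. *$\hat\sigma$ is ideal for $\models_w$. In particular, no sentence reached from $\varphi$ in one or more steps subsumes $\varphi$.*
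3. *If $\mathcal L$ is function-free, then $\hat\sigma$ is ideal for logical implication.*
4. *$|\hat\sigma(\varphi)|\le b(\varphi)+1$ for every $\varphi$. Every ideal downward refinement $\rho$ for $\models_w$ has $|\rho(\varphi)|\ge b(\varphi)$ for every $\varphi$. Unless $\mathcal L$ is function-free and monadic, it also has $|\rho(\varphi)|\ge b(\varphi)+1$ for some $\varphi$.*
5. *For each $\varphi_0$, the refinement $\hat\sigma$ can be computably pruned to a refinement $\hat\tau$ with the following property. Whenever $\varphi_0\models_w\psi$, exactly one $\hat\tau$-chain leads from $\varphi_0$ to a sentence $\models_w$-equivalent to $\psi$.*

*When $\mathcal L$ is function-free, parts 4 and 5 hold with $\models$ in place of $\models_w$.*

*Proof:* The map $\varphi\mapsto U(\varphi)$ identifies the $\models_w$-equivalence classes of sentences with the regions of $P_{\mathcal L}$. By Proposition 4.6 and Theorem 3.5, $\hat\sigma$ is computable and ideal for $\models_w$, and $|\hat\sigma(\varphi)|\le b(\varphi)+1$. Every step strictly shrinks the region, whereas a sentence that subsumes $\varphi$ has a region containing $U(\varphi)$. This proves part 2.

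By Proposition 4.8(1), $\hat\sigma$ is a downward refinement for $\models$. Suppose $\varphi\models\psi$, and take $\psi'$ from Proposition 4.8(3). By part 2, a chain leads from $\varphi$ to a sentence $\models_w$-equivalent to $\psi'$. That sentence is logically equivalent to $\psi$, which proves part 1.

Part 3 and the last assertion of the theorem follow from Proposition 4.8(2). Part 5 is Theorem 3.6 with $U=U(\varphi_0)$.

For the lower bounds in part 4, let $\rho$ be ideal for $\models_w$, and let $\kappa\in B(U(\varphi))$. Some $\rho$-chain leads from $\varphi$ to a sentence with region $U(\varphi)\setminus\{\kappa\}$. After its first step, the region is a proper subset of $U(\varphi)$ that contains $U(\varphi)\setminus\{\kappa\}$, so it equals that set. Different choices of $\kappa$ therefore give different members of $\rho(\varphi)$, and $|\rho(\varphi)|\ge b(\varphi)$.

If equality held for every $\varphi$, each step of $\rho$ would remove just one element from the region. But some chain leads from $\{\square\}$, whose region is $P_{\mathcal L}$, to a sentence whose region is empty. So $P_{\mathcal L}$ would be finite, and Proposition 4.6 finishes the proof. ∎

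Part 1 gives the conclusion of Laird's theorem, and the other parts are additional.

Laird also compares sentences by the ground clauses of $\mathcal L$ that they imply. Part 1 gives completeness in that sense too. If $\varphi$ implies every ground clause that $\psi$ implies, then the clause form of $\varphi\vee\psi$ is a consequence of $\varphi$ that implies the same ground clauses as $\psi$. Our statements about properness refer only to $\models$ and $\models_w$.

Normal forms can be large. By part 4, every ideal refinement for $\models_w$ pays for this in its number of successors.

**Example 4.12** Let $\mathcal L$ be function-free, with a two-place predicate $E$. The clause $\epsilon_n$ of Proposition 4.6 has $n(n+1)/2$ literals. We show that $b(\{\epsilon_n\})\ge 2^{n(n-1)/2}/n!$.

Let $M$ be any of the $2^{n(n-1)/2}$ loop-free digraphs on $\{1,\dots,n\}$ that contain every arc $(i,j)$ with $i<j$. Let all constants denote $1$, and let the other predicates be empty. Let $\lambda_M$ consist of the literals over the constants and $x_2,\dots,x_n$ that are false under $x_i\mapsto i$. This clause is full and is subsumed by $\epsilon_n$.

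Suppose that $\epsilon_n$ subsumes a full clause $\lambda$ and that $\lambda$ subsumes $\lambda_M$. We obtain a map $W(\lambda)\to M$ that falsifies $\lambda$. It is onto, since only injective assignments falsify $\epsilon_n$. Sending each $x_i$ to a preimage of $i$ shows that $\lambda_M$ subsumes $\lambda$. Thus $\lambda_M$ is in the basis.

Finally, if $\lambda_M$ subsumes $\lambda_{M'}$, there is a map $M\to M'$ that preserves arcs and non-arcs. It is injective, and hence an isomorphism of digraphs. The bound follows. △

### 4.4 Inference with Function-Free Sentences

Inference is often carried out in the presence of a fixed background sentence $\beta$. One then compares $\varphi$ and $\psi$ by asking whether $\varphi\wedge\beta\models\psi$.

**Corollary 4.13** *If $\mathcal L$ is function-free, then for every sentence $\beta$ there is a computable ideal downward refinement for implication relative to $\beta$.*

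*Proof:* The set $P'=P_{\mathcal L}\setminus U(\beta)$ is recursive and downward closed. It is therefore a stepped order, with $N(\kappa)\cap P'$ in place of $N(\kappa)$. Its regions are the sets $U(\varphi)\cap P'$. Since $U(\varphi\wedge\beta)=U(\varphi)\cup U(\beta)$, Proposition 4.8(2) shows that $\varphi\wedge\beta\models\psi$ iff $U(\varphi)\cap P'\supseteq U(\psi)\cap P'$. Apply Theorem 3.5. ∎

We can also use the pruned refinement in the queue-based search of [Laird-86, Algorithm 3.40].

**Algorithm 4.14** *Downward Inference without Repetition*

Input: A presentation of all clauses of a function-free language, each marked positive or negative according to whether the target sentence implies it.

Output: A sequence of sentences, the $i$th of which agrees with the first $i$ examples.

Procedure:

> Let $\hat\tau$ be the refinement of Theorem 4.11(5) for $\varphi_0=\{\square\}$.
> Set $H\leftarrow\{\square\}$, and let $Q$ be an empty queue.
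> **do** forever:
> &emsp;Read and store an example.
> &emsp;**while** $H$ disagrees with a stored example:
> &emsp;&emsp;**if** $H$ implies all stored positive examples, append $\hat\tau(H)$ to $Q$.
> &emsp;&emsp;Remove the front element of $Q$ and assign it to $H$.
> &emsp;Output $H$. ◇

**Corollary 4.15** *Algorithm 4.14 identifies every target in the limit, and it never considers two logically equivalent hypotheses.*

*Proof:* The tests are decidable by Proposition 4.8. The second assertion follows from Theorem 4.11(5).

Consider the $\hat\tau$-chain from $\{\square\}$ to the target's equivalence class. Each of its members implies all positive examples. So when a member is discarded, its successor on the chain enters $Q$, and the queue is never empty when an element is needed.

An incorrect hypothesis is eventually discarded, since either one of its clauses is a negative example or it fails to imply a clause of the target. Each queue entry has finitely many entries ahead of it. Hence the last member of the chain eventually becomes $H$, and it is never discarded. ∎

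### 4.5 Function Symbols

Part 3 of Theorem 4.11 cannot be extended to any other language. The failure occurs at every sentence that is not valid, and it affects non-computable refinements as well. As in [Laag-94], we show that no finite set of strict consequences can lie above all the others.

**Theorem 4.16** *Suppose that $\mathcal L$ has a function symbol. Let $\rho$ be a locally finite, complete downward refinement for $\models$. Then every non-valid sentence $\varphi$ begins an infinite $\rho$-chain of distinct sentences, all logically equivalent to $\varphi$. In particular, $\rho$ is not ideal.*

*Proof:* Choose a non-tautological clause $\kappa$ of $\varphi$, and put $\delta=\delta(\kappa)$. For $n\ge1$, let $\eta_n$ be the clause-form sentence saying that, for every $x$, exactly one of
$$A(g^{\delta+1}(x)),\ \dots,\ A(g^{\delta+n}(x))$$
is true. Let $\psi_n$ be the clause form of $\varphi\vee\eta_n$. Clearly $\varphi\models\psi_n$.

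This implication is strict. Take the structure whose elements are all terms over $\mathcal L$ and the variables of $\kappa$, and make the literals of $\kappa$ false. Call the greatest depth of a leaf of $t$ the *height* of $t$. For $t$ of height greater than $\delta$, make $A(t)$ true iff $n$ divides its height. No such atom occurs in $\kappa$, so there is no conflict. Since $g$ raises height by one, this structure satisfies $\eta_n$ but not $\varphi$.

If $m\ne n$, then $\eta_m\wedge\eta_n$ is unsatisfiable. For among the $mn$ atoms $A(g^{\delta+1}(x)),\dots,A(g^{\delta+mn}(x))$, the sentence $\eta_n$ makes exactly $m$ true, while $\eta_m$ makes exactly $n$ true. Hence $\psi_m\wedge\psi_n\models\varphi$. It follows that a strict consequence of $\varphi$ implies at most one of the $\psi_n$.

Let $S$ be the set of sentences reached from $\varphi$ by chains whose members are all equivalent to $\varphi$. A chain from $\varphi$ to an equivalent of $\psi_n$ must leave $S$. Its first member outside $S$ is a strict consequence of $\varphi$ that implies $\psi_n$. These members are different for different $n$, so local finiteness forces $S$ to be infinite. König's lemma now gives the required chain. ∎

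### 4.6 Horn Sentences

Full clauses may have many positive literals. We show next that this feature cannot be removed. Call a sentence *$k$-positive* if each of its clauses has at most $k$ positive literals. The Horn sentences are the 1-positive ones.

We use the theorem of [Erdős-59]: for all $a$ and $b$ there is a finite graph with no cycle of length at most $a$ and with chromatic number greater than $b$.

**Theorem 4.17** *Let $\mathcal L$ be function-free, and let $k\ge1$. The $k$-positive sentences of $\mathcal L$ have an ideal downward refinement for $\models$ iff $\mathcal L$ is monadic.*

*Proof:* If $\mathcal L$ is monadic, there are finitely many sentences up to equivalence, by Propositions 4.6 and 4.8. Refine each $k$-positive sentence to representatives of all its strict $k$-positive consequences.

Otherwise, let $q$ and $E$ be as fixed at the start of this section. Let $\beta$ be the Horn sentence stating that:

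- $q(x_1,x_2,\dots)$ holds iff $E(x_1,x_2)$ does;
- $E$ is symmetric and irreflexive;
- $\neg E(c,x)$ holds for every constant $c$;
- all other predicates are always false.

The models of $\beta$ are graphs in which the constants name isolated vertices. For a finite graph $G$, let $\nu_G$ be the clause with a literal $\neg E(x_u,x_v)$ for each edge $uv$. It is false in a model of $\beta$ iff $G$ has a homomorphism to that model. We write $+$ for disjoint union.

Take a graph with no cycle of length at most four and with chromatic number at least $5k+2$. Let $F$ be a minimal induced subgraph with chromatic number at least $5k+2$. By minimality, every vertex of $F$ has degree at least $5k+1$. Also by minimality, every homomorphism $F\to F$ is onto, and hence an automorphism. Put
$$\varphi=\beta\wedge\nu_F,\qquad \psi_n=\beta\wedge\bigwedge_G\nu_{F+G},$$
where $G$ ranges over the graphs with at most $n$ vertices that have no homomorphism to $F$. Then $\varphi\models\psi_n$ and $\psi_{n+1}\models\psi_n$. The graph $F$, with isolated vertices added for the constants, satisfies every $\psi_n$ but not $\varphi$.

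Suppose that $\rho$ is ideal. Each $\psi_n$ is implied by a member of the finite set $\rho(\varphi)$. So one member $\chi$ implies infinitely many $\psi_n$, and therefore all of them. By properness, $\chi$ has a model $M$ in which $\varphi$ is false. Since $M\models\beta$, there is a homomorphism $e:F\to M$.

Because $M\models\psi_{|F|}$, the subgraph induced on the image of $e$ has a homomorphism to $F$. Its composite with $e$ is an automorphism of $F$, so $e$ embeds $F$ as an induced subgraph. Let $F^\circ$ be the substructure of $M$ consisting of this copy of $F$ and the vertices named by constants. As $\chi$ is universal, $F^\circ\models\chi$.

Let $v$ bound the number of variables in a clause of $\chi$. Choose $G$ with no cycle of length at most $v$ and with chromatic number greater than that of $F$. The model $F^\circ+G$ of $\beta$ falsifies $\psi_{|G|}$, so it falsifies some clause $\kappa$ of $\chi$. Fix a falsifying assignment. The vertices of $G$ that it uses induce a forest $\Gamma$. The positive $q$-literals of $\kappa$ determine at most $k$ non-adjacent pairs of vertices, which we call *marked*.

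CLAIM: There is a homomorphism $h:F^\circ+\Gamma\to F^\circ$ that fixes $F^\circ$ and sends each marked pair to a non-adjacent pair.

Given the claim, compose the assignment with $h$. The negative literals of $\kappa$ stay false because $h$ preserves edges. The positive literals stay false because of the marked pairs and because the other predicates are always false. So $\kappa$ is false in $F^\circ$, a contradiction.

*Proof of the claim:* Root each tree of $\Gamma$. Let $Y$ consist of the vertices in marked pairs, together with the parents of those that have one. Then $|Y|\le4k$. Starting from the identity on $F^\circ$, we map the vertices of $\Gamma$ into $F$ one at a time, parents first. We keep $h$ injective on the part of $Y$ already mapped, and we keep the marked pairs already mapped non-adjacent.

Let $z$ be the next vertex. If $z$ has a parent, let $u$ be the image of that parent. If $z$ is a root, let $u$ be any vertex of $F$ outside the current image of $Y$. We choose $h(z)$ among the neighbors of $u$, avoiding the at most $4k$ vertices in the current image of $Y$.

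Suppose that $z$ forms a marked pair with a vertex $y$ already mapped. Then $h(y)\ne u$. For a root, this holds by the choice of $u$. Otherwise the parent of $z$ lies in $Y$ and differs from $y$, since it is adjacent to $z$, and injectivity applies. As $F$ has no four-cycle, $h(y)$ is adjacent to at most one neighbor of $u$. We avoid that neighbor too.

At most $5k$ neighbors of $u$ are excluded in all, so a choice remains. This proves the claim and the theorem. ∎

### 4.7 The Upward Direction

The construction of Section 4.3 has no upward counterpart, apart from the finite case.

**Theorem 4.18** *The sentences of $\mathcal L$ have an ideal upward refinement for $\models$ iff $\mathcal L$ is function-free and monadic.*

*Proof:* If $\mathcal L$ is function-free and monadic, there are finitely many sentences up to equivalence. Refine each to representatives of all strictly stronger sentences.

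Otherwise, suppose that $\gamma$ is an ideal upward refinement. The refinements $\chi_1,\dots,\chi_j$ of the empty sentence are not valid, so each contains a non-tautological clause. Such a clause $\kappa$ has a finite countermodel. Take the domain $W(\kappa)$, let each term of the window denote itself, define the remaining function values arbitrarily, and make the literals of $\kappa$ false. Let $s\ge1$ bound the sizes of these countermodels.

There is a non-tautological clause $\lambda$ that is true in every structure with at most $s$ elements. If $\mathcal L$ has a predicate with two or more places, take $\epsilon_{s+1}$. If $\mathcal L$ has a function symbol, take
$$\neg A(g^s(x))\vee A(x)\vee A(g(x))\vee\dots\vee A(g^{s-1}(x)).$$
In a structure with at most $s$ elements, $g^s(x)$ equals one of the earlier iterates, so this clause is true.

Thus $\lambda$ implies none of the $\chi_i$. But by completeness a chain leads from the empty sentence to an equivalent of $\lambda$, and $\lambda$ implies the sentence reached by its first step. This is a contradiction. ∎

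## References

[Avis-96] Avis, D., and Fukuda, K. Reverse search for enumeration. *Discrete Applied Mathematics 65*: 21–46, 1996.

[Badea-99] Badea, L., and Stanciu, M. Refinement operators can be (weakly) perfect. In *Proc. 9th International Workshop on Inductive Logic Programming*, Springer, 1999.

[Badea-01] Badea, L. A refinement operator for theories. In *Proc. 11th International Conference on Inductive Logic Programming*, Springer, 2001.

[Ball-10] Ball, R. N., Nešetřil, J., and Pultr, A. Dualities in full homomorphisms. *European Journal of Combinatorics 31*: 106–119, 2010.

[Caicedo-95] Caicedo, X. Finitely axiomatizable quasivarieties of graphs. *Algebra Universalis 34*: 314–321, 1995.

[Erdős-59] Erdős, P. Graph theory and probability. *Canadian Journal of Mathematics 11*: 34–38, 1959.

[Fanizzi-03] Fanizzi, N., Ferilli, S., Di Mauro, N., and Basile, T. M. A. Spaces of theories with ideal refinement operators. In *Proc. IJCAI*, 2003.

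[Feder-08] Feder, T., and Hell, P. On realizations of point determining graphs, and obstructions to full homomorphisms. *Discrete Mathematics 308*: 1639–1652, 2008.

[Idestam-95] Idestam-Almquist, P. Generalization of clauses under implication. *Journal of Artificial Intelligence Research 3*: 467–489, 1995.

[Laag-94] van der Laag, P. R. J., and Nienhuys-Cheng, S.-H. Existence and nonexistence of complete refinement operators. In *Proc. European Conference on Machine Learning*, Springer, 1994.

[Laag-98] van der Laag, P. R. J., and Nienhuys-Cheng, S.-H. Completeness and properness of refinement operators in inductive logic programming. *Journal of Logic Programming 34*: 201–225, 1998.

[Laird-86] Laird, P. D. Inductive inference by refinement. Tech. Rep. YALEU/DCS/TR-376, Department of Computer Science, Yale University, 1986.

[McAllester-93] McAllester, D. Automatic recognition of tractability in inference relations. *J. ACM 40*: 284–303, 1993.

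[Midelfart-99] Midelfart, H. A bounded search space of clausal theories. In *Proc. 9th International Workshop on Inductive Logic Programming*, Springer, 1999.

[Nienhuys-97] Nienhuys-Cheng, S.-H., and de Wolf, R. *Foundations of Inductive Logic Programming.* Lecture Notes in Artificial Intelligence 1228, Springer, 1997.

[Shapiro-81] Shapiro, E. Y. Inductive inference of theories from facts. Tech. Rep. 192, Department of Computer Science, Yale University, 1981.

[tenCate-23] ten Cate, B., Funk, M., Jung, J. C., and Lutz, C. SAT-based PAC learning of description logic concepts. In *Proc. IJCAI*, 2023. Full version: arXiv:2305.08511.
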